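# Optimal Estimation of Derivatives under an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-based estimators of the $p$th derivative of a regression function with $q$ bounded derivatives have mean squared error of order $n^{-2(q-p)/(2q+1)}$. We show that this order can often be improved without knowing the error distribution. We assume an equidistant design, independent and identically distributed errors, $1\le p<q$, and a known bound on the function and its first $q$ derivatives. We construct one estimator that attains the classical order for every error distribution, at interior and boundary points alike. It converges polynomially faster when the characteristic function of the errors decays like $|t|^{-\gamma}$ in mean square with $0\le\gamma<3/2$ (for $\gamma=1$ we also require a bounded density). The estimator does not use $\gamma$. We prove that its rate is minimax over these classes of distributions when the class constant is large enough, except that a logarithmic gap remains at $\gamma=3/4$. The exponent has up to four regimes. We also determine the minimax rate when the error distribution is known, and hence the cost of not knowing it.

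**Keywords:** Adaptive estimation, Irregular errors, Minimax rate, Nonparametric derivative estimation, Pairwise differences

## 1. Introduction

We observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $n\ge4$ and the errors are independent with a common distribution $F$. Fix integers $1\le p<q$ and a number $L>0$. The function $m$ belongs to the class $\mathcal M$ of functions on $[0,1]$ with a Lipschitz $(q-1)$th derivative and $\|m^{(j)}\|_\infty\le L$ for $0\le j\le q$. The target is $m^{(p)}(x)$, and the loss is the mean squared error (MSE).

Difference-based methods estimate this target by a linear combination of nearby responses (De Brabanter et al., 2013; Wang and Lin, 2015). Dai, Tong and Genton (2016) found the combination of least variance for every $(p,q)$ and every position in the window. For centered errors with finite variance, their Theorem 2 gives an MSE of order

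$$n^{-2(q-p)/(2q+1)}. \tag{2}$$

This is the optimal rate of Stone (1980) for Gaussian errors. The MSE of a linear estimator depends on centered errors only through their variance. Hence no linear estimator improves on (2) over $\mathcal M$, for any error distribution with positive variance.

Nonlinear methods have followed two lines. The first keeps the rate and improves the constant or the robustness. It includes composite quantile regression (Kai et al., 2010), least absolute deviation estimators of derivatives (Wang et al., 2019), and local polynomials with an estimated score function (Young et al., 2026).

The second line obtains faster rates from a specified irregularity of the errors. Suppose that their support has an endpoint, with mass of order $y^\gamma$ within distance $y$ of it. Then $m$ can be estimated at the rate $n^{-q/(1+\gamma q)}$ in absolute error, in some settings up to logarithms (Hall and Van Keilegom, 2009; Müller and Wefelmeyer, 2010; Jirak et al., 2014). Baraud et al. (2017) treat irregular errors through a model for their density. For a single location parameter, Kao et al. (2024) and Compton and Valiant (2025) study adaptation to unknown irregular distributions.

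We impose no support, symmetry, shape or moment condition. Let $\phi$ be the characteristic function of $F$, and put

$$D(T)=\int_0^T t^2|\phi(t)|^2\,dt .$$

For $0\le\gamma\le3/2$, let $\mathcal F(\gamma,\Lambda)$ consist of the distributions satisfying

$$\Lambda^{-1}\le \frac{(1+T)^{2\gamma}}{T^3}\,D(T)\le\Lambda\qquad\text{for all }T>0. \tag{3}$$

When $\gamma=1$, we also require a density bounded by $\Lambda$. For $\gamma<3/2$, condition (3) is an averaged form of the ordinary smoothness condition of deconvolution (Fan, 1991). The case $\gamma=3/2$ covers all densities with a square integrable derivative.

Our estimator attains (2) for every $F$. On $\mathcal F(\gamma,\Lambda)$, its MSE is of order $n^{-2(q-p)a(\gamma)}$, where

$$
a(\gamma)=\begin{cases}
\dfrac{1}{1+\gamma q}, & 0\le\gamma\le\dfrac{q+1}{2q},\\[2mm]
\dfrac{2}{1+(4\gamma-1)q}, & \dfrac{q+1}{2q}<\gamma\le\dfrac34,\\[2mm]
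\dfrac{2\gamma+1}{(3\gamma-1)(2q+1)}, & \dfrac34<\gamma\le1,\\[2mm]
\dfrac{3}{2\gamma(2q+1)}, & 1<\gamma\le\dfrac32 .
\end{cases} \tag{4}
$$

The second range is empty when $q=2$. The function $a$ is Lipschitz and decreases strictly from $1$ to $1/(2q+1)$, so the rate improves on (2) for every $\gamma<3/2$. For large enough $\Lambda$ we prove a matching lower bound, up to a logarithm at $\gamma=3/4$. To our knowledge, the last three exponents are new, and the first has not been obtained under (3) alone.

Several ingredients come from earlier work. Pairwise differences of residuals are used by Honoré and Powell (1994) and in minimum error entropy regression (Hu et al., 2013). Gupta et al. (2023) use the information available at a chosen smoothing scale. Sample splitting for adaptation appears in Bickel (1982), majority voting in Nemirovsky and Yudin (1983), and random sign mixtures in Birgé and Massart (1995).

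Section 2 constructs the estimator and bounds its risk. Section 3 gives the minimax rates for known and unknown $F$. Section 4 contains examples, and Section 5 discusses the limitations. Proofs are in the appendices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $q$, $L$, $\gamma$ and $\Lambda$, and on other quantities only where stated.

## 2. Derivative estimation from pairwise differences

A derivative is unchanged when a constant is added to $m$. It is therefore enough to compare residuals near the point of interest with residuals from the whole interval. This section turns that comparison into an estimator.

### 2.1 New framework

Let $w(t)=(1-t^2)^2$ and

$$\kappa(y)=\int_0^1 t\,w(t)\sin(ty)\,dt .$$

The procedure has two tuning parameters, a bandwidth $h\in[1/n,1]$ and a scale $\delta\in(0,1]$. Put

$$K=\lfloor\log_2(1/h)\rfloor,\qquad h_k=2^{-k},\qquad \Delta_k=2Lh_k^q,\qquad \delta_k=\max(\delta,9\Delta_{k-1}).$$

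The *cells* of level $k$ are the half-open dyadic intervals of length $h_k$, with the last one closed. The *nodes* of a cell are the midpoints of its $q$ equal parts. Let $\lambda$ be the Lebesgue constant of interpolation at these nodes by polynomials of degree less than $q$.

By Taylor's formula and Markov's polynomial inequality, there is $C_0=C_0(q)$ such that, on any interval of length $t$,

$$\|G^{(j)}\|_\infty\le C_0t^{-j}\big(\|G\|_\infty+t^q\|G^{(q)}\|_\infty\big),\qquad 1\le j<q. \tag{5}$$

Fix $\eta\le1/q$, the reciprocal of an integer, with $2^{q+1}\lambda(C_0+2)\eta\le1$.

The procedure uses only observations with even index. For $d\ge0$, let $\ell_d$ be the least power of two that is at least $16(d+1)^3$. Stage $k$, with $d=K-k$, receives $2d+1$ pairs $(\mathcal A_\nu,\mathcal B_\nu)$ of residue classes modulo $\ell_d$. Since $\sum_d2(2d+1)/\ell_d<1/2$, Kraft's inequality allows all these classes, over all stages, to be disjoint subsets of the even integers.

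Start from $\hat m_0=0$. For $k=1,\dots,K$, form the residuals $e_i=Y_i-\hat m_{k-1}(x_i)$ and carry out three steps in each cell of level $k$.

1. For each node $z$ and each $\nu$, compute
$$U_\nu(u)=\operatorname{average}\Big\{\kappa\Big(\frac{e_i-e_j-u}{\delta_k}\Big): i\in\mathcal A_\nu,\ |x_i-z|<\frac{\eta h_k}{2},\ j\in\mathcal B_\nu\Big\}$$
on the grid $u\in\eta\Delta_{k-1}\mathbb Z\cap[-7\Delta_{k-1},7\Delta_{k-1}]$. An empty average is zero.
2. Let $\hat u(z)$ be the largest grid point at which a majority of the $U_\nu(u)$ are positive. If there is none, take the smallest grid point.
3. Obtain $\hat m_k$ by adding to $\hat m_{k-1}$ the polynomial of degree less than $q$ that interpolates the values $\hat u(z)$.

The output $\hat m^{(p)}_{h,\delta}(x)$ is the $p$th derivative at $x$ of the polynomial piece of $\hat m_K$ on the cell containing $x$. No modification is needed at the boundary.

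### 2.2 Theoretical results

Let $\varepsilon,\varepsilon'$ be independent with distribution $F$. At a scale $\delta>0$, define

$$\zeta(y)=\mathrm E\,\kappa\Big(\frac{y-\varepsilon}{\delta}\Big),\qquad g(y)=\mathrm E\,\zeta(y+\varepsilon'),\qquad s(\delta)=\int_0^1t^2w(t)|\phi(t/\delta)|^2dt>0 .$$

Then $g(y)=\int_0^1tw(t)|\phi(t/\delta)|^2\sin(ty/\delta)\,dt$. Consequently, for every $F$,

$$g(0)=0,\qquad |g'|\le \frac{s(\delta)}{\delta}\ \text{ on }\mathbb R,\qquad g'\ge\frac{s(\delta)}{2\delta}\ \text{ on }[-\delta,\delta]. \tag{6}$$

The variance of the pairwise averages is controlled by

$$V_1(\delta)=\sup_y\mathrm E\,\zeta(\varepsilon+y)^2,\qquad V_2(\delta)=\sup_y\mathrm E\,\kappa\Big(\frac{\varepsilon-\varepsilon'+y}{\delta}\Big)^2 .$$

The role of the inverse error variance is played by

$$I_n(\delta)=\frac{s(\delta)^2/\delta^2}{V_1(\delta)+V_2(\delta)/n}.$$

The term $V_2/n$ arises because $\zeta$ is unknown and is replaced by an average over other residuals.

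**Proposition 1.** *For any $F$ and any tuning parameters, $|\hat m^{(p)}_{h,\delta}(x)|\le C(q,L)$. Suppose that, for some $c_0>0$,*

$$n\,h\,h_k^{2q}\,I_n(\delta_k)\ge c_0,\qquad 1\le k\le K. \tag{7}$$

*Then, for every $\mu\ge1$,*

$$\sup_{x\in[0,1]}\sup_{m\in\mathcal M}\mathrm E\big|\hat m^{(p)}_{h,\delta}(x)-m^{(p)}(x)\big|^\mu\le C(q,L,c_0,\mu)\,h^{\mu(q-p)} .$$

Proof: see Appendix A.

All the scales $\delta_k$ are at most $\bar\delta=\max(1,18L)$. To bound $I_n$ on this range, put

$$\alpha=\max(\gamma,\,2\gamma-1),\qquad \beta=\max(2\gamma+1/q,\,4\gamma-1).$$

**Proposition 2.**

*(i) For every $F$ and $n^{-1/8}\le\delta\le\bar\delta$,*

$$I_n(\delta)\gtrsim\{s(\delta)/\delta^3\}^{1/2}\gtrsim1 .$$

*The constants depend on $F$ only through a lower bound on the positive number $D(1/(2\bar\delta))$.*

*(ii) For $F\in\mathcal F(\gamma,\Lambda)$ and $0<\delta\le\bar\delta$,*

$$s(\delta)\asymp\delta^{2\gamma},\qquad \frac{s(\delta)^2}{V_1(\delta)}\gtrsim\delta^\alpha,\qquad I_n(\delta)\gtrsim\delta^{-2}\min(\delta^\alpha,n\delta^\beta).$$

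Proof: see Appendix B.

### 2.3 Tuning parameter selection

If $\gamma$ were known, we would use

$$h_n(\gamma)=n^{-a(\gamma)},\qquad
\delta_n(\gamma)=\begin{cases}h_n(\gamma)^q,&0\le\gamma\le3/4,\\ n^{-1/(3\gamma-1)},&3/4<\gamma\le1,\\ n^{-1/(2\gamma)},&1<\gamma\le3/2.\end{cases}$$

Substitution in each range of (4) shows that $h=h_n(\gamma)$ and $\delta=\delta_n(\gamma)$ satisfy

$$nh\ge1,\qquad h^q\le\delta\le1,\qquad nh^{2q+1}\delta^{\alpha-2}\ \ge\ n^2h^{2q+1}\delta^{\beta-2}=1. \tag{8}$$

We estimate $\gamma$ from the observations with odd index. Let $\delta_\circ=n^{-1/8}$. Average $\kappa'\{(Y_{4j-1}-Y_{4j-3})/\delta_\circ\}$ over $1\le j\le n/4$, truncate the result to $[\delta_\circ^3,1]$, and call it $\hat s$. Define

$$\hat\gamma=\frac{\log\hat s}{2\log\delta_\circ}\in[0,3/2],\qquad h_\circ=\big\{n(\hat s/\delta_\circ^3)^{1/2}\big\}^{-1/(2q+1)} .$$

Run the procedure twice, obtaining

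$$T_1=\hat m^{(p)}_{h_n(\hat\gamma),\,\delta_n(\hat\gamma)}(x),\qquad T_\circ=\hat m^{(p)}_{h_\circ,\,\delta_\circ}(x).$$

The final estimator $\hat m^{(p)}(x)$ is the point nearest to $T_1$ in the interval

$$[T_\circ-\rho_n,\ T_\circ+\rho_n],\qquad \rho_n=n^{-(q-p)/(2q+1)}.$$

This interval protects against distributions that belong to none of the classes (3). The estimator depends only on the data and on $(p,q,L)$.

**Theorem 1.** *Assume model (1) with $1\le p<q$.*

*(i) For every error distribution $F$, there is a constant $C_F$, depending also on $q$ and $L$, such that*

$$\sup_{x\in[0,1]}\sup_{m\in\mathcal M}\mathrm E\{\hat m^{(p)}(x)-m^{(p)}(x)\}^2\le C_F\,n^{-2(q-p)/(2q+1)} .$$

*(ii) For every $0\le\gamma\le3/2$ and every $\Lambda$,*

$$\sup_{F\in\mathcal F(\gamma,\Lambda)}\sup_{x\in[0,1]}\sup_{m\in\mathcal M}\mathrm E\{\hat m^{(p)}(x)-m^{(p)}(x)\}^2\lesssim n^{-2(q-p)a(\gamma)} .$$

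Proof: see Appendix C.

Part (i) gives the rate of Dai et al. (2016) without a moment assumption. Part (ii) improves that rate by a power of $n$ when $\gamma<3/2$.

## 3. Optimality

In this section, infima are over all measurable functions $T$ of the observations. The constant $\Lambda_0(\gamma)$ depends only on $\gamma$.

### 3.1 Known error distribution

We first allow the estimator to use $F$.

**Theorem 2.** *Let $0\le\gamma\le3/2$, $\Lambda\ge\Lambda_0(\gamma)$ and $x\in[0,1]$. Then, as $n\to\infty$,*

$$\sup_{F\in\mathcal F(\gamma,\Lambda)}\ \inf_T\ \sup_{m\in\mathcal M}\mathrm E\{T-m^{(p)}(x)\}^2\asymp n^{-2(q-p)/(1+\alpha q)} .$$

Proof: see Appendix D.

### 3.2 Unknown error distribution

The next theorem shows that Theorem 1(ii) cannot be improved, apart from a possible logarithm at one value of $\gamma$.

**Theorem 3.** *Let $0\le\gamma\le3/2$, $\Lambda\ge\Lambda_0(\gamma)$ and $x\in[0,1]$. If $\gamma\ne3/4$, then for all large $n$,*

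$$\inf_T\ \sup_{F\in\mathcal F(\gamma,\Lambda)}\ \sup_{m\in\mathcal M}\mathrm E\{T-m^{(p)}(x)\}^2\gtrsim n^{-2(q-p)a(\gamma)} .$$

*If $\gamma=3/4$, the bound holds with the right side divided by $\log n$. The bounds remain valid when the errors are required to have mean zero and variance at most an absolute constant.*

Proof: see Appendix E.

The lower bound therefore applies within the error model of Dai et al. (2016).

From (4), $a(\gamma)=1/(1+\alpha q)$ when $\gamma\le(q+1)/(2q)$ or $\gamma=3/2$. For all other $\gamma$, we have $a(\gamma)<1/(1+\alpha q)$. Thus not knowing $F$ costs a power of $n$ exactly when

$$\frac{q+1}{2q}<\gamma<\frac32 .$$

## 4. Examples

The ratio $D(T)/T^3$ is positive and continuous, and it tends to $1/3$ as $T\to0$. Condition (3) for some $\Lambda$ therefore concerns only large $T$. The table gives the bound of Theorem 1 for $(p,q)=(1,2)$. For these orders, linear estimators cannot improve on $n^{-2/5}$.

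| Error distribution | $\gamma$ | MSE bound |
|---|---|---|
| Any distribution with an atom | $0$ | $n^{-2}$ |
| Cantor | $\log2/(2\log3)$ | $n^{-1.226\ldots}$ |
| $\chi^2_1$, arcsine | $1/2$ | $n^{-1}$ |
| Uniform, exponential | $1$ | $n^{-3/5}$ |
| Normal, Laplace, Cauchy | $3/2$ | $n^{-2/5}$ |

The first row follows from Wiener's theorem, which says that $T^{-1}\int_0^T|\phi|^2$ tends to the sum of the squared masses of the atoms. The second follows from

$$\int_0^T|\phi|^2\asymp T\,\mathrm P(|\varepsilon-\varepsilon'|\le1/T)\asymp T^{1-\log2/\log3}.$$

The others follow from the explicit characteristic functions.

In particular, one atom of any positive mass, at an unknown location, gives the MSE $O(n^{-2(q-p)})$. This is the minimax order for noiseless observations on the same design.

## 5. Conclusion

One estimator attains the rate (2) for every error distribution and a strictly faster rate on each class $\mathcal F(\gamma,\Lambda)$ with $\gamma<3/2$. For $\Lambda\ge\Lambda_0(\gamma)$, the rate (4) is minimax, with a logarithmic gap left open at $\gamma=3/4$.

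The result has several limitations. The estimator needs $q$ and an upper bound $L$, and it relies on the errors being identically distributed. Its optimality is over the classes (3). For a particular distribution, such as the exponential, a method that assumes the edge structure can converge faster. Finally, we have not optimized the constants and make no claim about performance in small samples.

## Appendix A. Proof of Proposition 1

The polynomial added at stage $k$ is bounded by $7\lambda\Delta_{k-1}$ on its cell. By (5), its $p$th derivative is $O(h_k^{q-p})$. Summing over $k$ proves the deterministic bound.

**Step 1: centering and failure times.** We define random constants $c_k^*$, used only in the proof, by $c_0^*=0$ and $c_k^*=c_{k-1}^*+\theta_k$. Here $|\theta_k|\le5\Delta_{k-1}$, and $\theta_k$ will be determined by the stages before $k$. Put

$$R_k=m-\hat m_k-c_k^* .$$

Then $|R_0|\le\Delta_0$. Let $\tau(x)$ be the first $k\ge1$ for which $|R_k|\le\Delta_k$ fails somewhere on the level-$k$ cell containing $x$. Set $\tau(x)=\infty$ if there is no such $k$.

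Stage $j$ changes the residual function by at most $(5+7\lambda)\Delta_{j-1}$. Summing these changes from stage $\tau(x)$ onward gives a constant $C_1=C_1(q)\ge1$ such that

$$|R_{k-1}(x)|\le\{1+W_k(x)\}\Delta_{k-1},\qquad W_k(x)=C_12^{q(k-\tau(x))}\mathbf 1\{\tau(x)<k\}. \tag{9}$$

The function $W_k$ is constant on cells of level $k-1$. Let $\mathcal E_k$ be the event $\int_0^1W_k\le1/6$.

Fix $k$ and condition on the earlier stages. Write $R=R_{k-1}$, $\Delta=\Delta_{k-1}$ and $b=s(\delta_k)/\delta_k$. With $g$ taken at scale $\delta_k$, define

$$\bar g(y)=\int_0^1g\{y-R(t)\}\,dt .$$

On $\mathcal E_k$, we have $|R|\le\Delta$ outside a set of measure at most $1/6$. Since $\delta_k\ge9\Delta$, (6) and (9) give

$$\bar g'(y)\ge\tfrac56\cdot\tfrac b2-\tfrac b6=\tfrac b4\quad(|y|\le8\Delta),\qquad |\bar g(0)|\le\tfrac76b\Delta. \tag{10}$$

Hence $\bar g$ has a unique zero in $[-5\Delta,5\Delta]$. Let $\theta_k$ be that zero on $\mathcal E_k$, and set $\theta_k=0$ otherwise.

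**Step 2: the means of the test statistics.** Work on $\mathcal E_k\cap\{\tau(x)\ge k\}$. Let $z$ be a node of the level-$k$ cell containing $x$. By (5), every index $i$ used at this node satisfies

$$|R(x_i)-R(z)|\le C_0\eta\Delta .$$

By (5) and (9), the total variation of $R$ on $[0,1]$, including its jumps, is $O(\Delta/h_k)$. The points $x_j$, $j\in\mathcal B_\nu$, have discrepancy $O(\ell_d/n)$. Koksma's inequality bounds a quadrature error by the product of variation and discrepancy. Thus, uniformly in $y$,

$$\Big|\operatorname*{average}_{j\in\mathcal B_\nu}g\{y-R(x_j)\}-\bar g(y)\Big|\lesssim\frac{b\Delta\,\ell_d}{nh_k}\le b\Delta\,\ell_d2^{-d}.$$

Here $d=K-k$, and we used $nh\ge1$. For $d\ge d_0$, with $d_0$ a large constant, this error is at most $b\eta\Delta/8$. For such $d$, each average in step 1 of the procedure also contains at least $\eta nh_k/(2\ell_d)$ indices $i$ and $n/(2\ell_d)$ indices $j$.

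Put $u^*=R(z)-\theta_k$, so that $|u^*|\le6\Delta$. The conditional mean of $U_\nu(u)$ is the average of $g\{R(x_i)-u-R(x_j)\}$. Also $|R(x_i)-u|\le8\Delta$ on the grid. By (10), every grid point with

$$|u-u^*|\ge(C_0+1)\eta\Delta \tag{11}$$

has $|\mathrm EU_\nu(u)|\ge b\eta\Delta/8$, and the mean has the sign of $u^*-u$.

**Step 3: the variances.** Suppose that $U_\nu$ uses $N_1$ indices $i$ and $N_2$ indices $j$. Apply the Hoeffding decomposition to each summand. Since $\kappa$ is odd, both first-order projections are, up to sign and centering, averages of translates of $\zeta$. The second-order terms are mutually orthogonal. Jensen's inequality therefore gives

$$\operatorname{var}U_\nu(u)\le\frac{V_1}{N_1}+\frac{V_1}{N_2}+\frac{V_2}{N_1N_2}\lesssim\frac{\ell_d^2}{nh_k}\Big(V_1+\frac{V_2}{n}\Big).$$

By Chebyshev's inequality and (7), a statistic at a grid point satisfying (11) fails to have the correct sign with probability at most

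$$\frac{C\ell_d^2}{nh_k^{2q+1}I_n(\delta_k)}\le \frac{C\ell_d^2\,2^{-d}}{c_0}=:\pi_d .$$

The $2d+1$ statistics are conditionally independent. Their majority is wrong with probability at most $(4\pi_d)^{d+1}$.

Fix any $M>0$. The number of nodes and grid points in a cell is bounded. After increasing $d_0$, all the majorities at points satisfying (11) are therefore correct with conditional probability at least $1-2^{-Md}$.

On that event, $|\hat u(z)-u^*|\le(C_0+2)\eta\Delta$ at each node. Since $|R^{(q)}|\le L$ on the cell, the interpolation remainder formula gives

$$|R_k|\le Lh_k^q+\lambda(C_0+2)\eta\Delta_{k-1}\le\Delta_k$$

throughout the cell. Thus $\tau(x)>k$.

**Step 4: induction.** Let $P_k=\sup_x\mathrm P\{\tau(x)=k\}$. Steps 2 and 3, together with Markov's inequality for $\mathcal E_k^c$, give

$$P_k\le2^{-M(K-k)}+6C_1\sum_{l<k}2^{q(k-l)}P_l,\qquad 1\le k\le K-d_0 .$$

Choose $M>\mu q$ so large that $12C_1\sum_{j\ge1}2^{(q-M)j}\le1$. Induction then yields

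$$P_k\le2\cdot2^{-M(K-k)},\qquad 1\le k\le K-d_0. \tag{12}$$

Let $k(x)=\min\{\tau(x)-1,(K-d_0)_+\}$. On the cell of that level containing $x$, we have $|R_{k(x)}|\le\Delta_{k(x)}$. By (5) and $p\ge1$, the error in the $p$th derivative at that stage is $O(h_{k(x)}^{q-p})$. The later updates add at most a constant multiple of the same quantity.

Finally, (12) and $h_K<2h$ imply $\mathrm E\,h_{k(x)}^{\mu(q-p)}\le Ch^{\mu(q-p)}$. This proves the proposition. □

## Appendix B. Proof of Proposition 2

Since $9/16\le w\le1$ on $[0,1/2]$,

$$\tfrac9{16}\delta^3D\{1/(2\delta)\}\le s(\delta)\le\delta^3D(1/\delta). \tag{13}$$

We use Esseen's (1968) inequality. A distribution with characteristic function $\phi$ gives any interval of length $\delta$ probability at most $C\delta\int_0^{1/\delta}|\phi|$, where $C$ is absolute. Let $\Omega(\delta)$ be the largest $F$-probability of such an interval. Applying the inequality at length $2\delta$ gives

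$$\Omega(\delta)\lesssim\delta\int_0^{1/(2\delta)}|\phi(t)|\,dt. \tag{14}$$

Plancherel's identity gives $\|\zeta\|_2^2\le\pi\delta s(\delta)$ and $\|\zeta'\|_2\le\|\zeta\|_2/\delta$. On an interval of length $\delta$,

$$\sup\zeta^2\le2\delta^{-1}\int\zeta^2+2\delta\int(\zeta')^2 .$$

Summing over a partition of the line into such intervals yields

$$V_1(\delta)\lesssim\Omega(\delta)s(\delta). \tag{15}$$

Integration by parts gives $\kappa(y)^2\lesssim(1+y^2)^{-1}$. Esseen's inequality for $\varepsilon-\varepsilon'$ then gives

$$V_2(\delta)\lesssim\delta\int_0^{1/\delta}|\phi(t)|^2dt. \tag{16}$$

Also $V_2\le1$, since $|\kappa|\le1$.

**Part (i).** Put $S=s(\delta)/\delta^3$. By (13), $S\gtrsim D\{1/(2\bar\delta)\}>0$. The Cauchy–Schwarz inequality gives $\int_0^T|\phi|\le1+D(T)^{1/2}$. Hence (13) and (14) imply $\Omega(\delta)\lesssim\delta S^{1/2}$. By (15),

$$I_n(\delta)\gtrsim\min(S^{1/2},\,n\delta^4S^2)\gtrsim S^{1/2}.$$

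**Part (ii).** The estimate for $s$ follows from (3) and (13). For $T\ge1$, condition (3) also gives

$$\int_T^{2T}|\phi|^2\lesssim T^{1-2\gamma},\qquad \int_T^{2T}|\phi|\lesssim T^{1-\gamma}.$$

Summation over dyadic intervals in (14) shows that $\Omega(\delta)\lesssim\delta^{\min(\gamma,1)}$ when $\gamma\ne1$. For $\gamma=1$, this follows from the bound on the density. Thus (15) yields $s^2/V_1\gtrsim\delta^\alpha$.

Similarly, (16) bounds $V_2$ by a constant times $\delta^{2\gamma}$, $\delta\log(2+1/\delta)$ or $\delta$, according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. In each case $s^2/V_2\gtrsim\delta^\beta$. The bound for $I_n$ follows. □

## Appendix C. Proof of Theorem 1

All errors of estimation are bounded by a constant, so we may assume that $n$ is large.

The two regression values in each pair defining $\hat s$ differ by at most $2L/n\le\delta_\circ$. By (6), each summand has mean between $s(\delta_\circ)/2$ and $s(\delta_\circ)$. The summands are independent and bounded by one. Proposition 2(i) gives $s(\delta_\circ)\gtrsim n^{-3/8}$. By Hoeffding's inequality,

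$$\hat s\asymp s(\delta_\circ) \tag{17}$$

outside an event of probability at most $2\exp(-cn^{1/4})$. That event contributes negligibly to either risk bound. We condition on the observations with odd index and assume (17). The tuning parameters are then fixed, and the remaining errors are still independent with distribution $F$.

**Part (i).** Since $1\le\hat s/\delta_\circ^3\le n^{3/8}$ and $q\ge2$,

$$n^{-19/80}\le h_\circ\le n^{-1/(2q+1)} .$$

We verify (7) for $(h_\circ,\delta_\circ)$. If $\delta_k=\delta_\circ$, Proposition 2(i) gives

$$nh_\circ h_k^{2q}I_n(\delta_k)\gtrsim nh_\circ^{2q+1}(\hat s/\delta_\circ^3)^{1/2}=1 .$$

If $\delta_k>\delta_\circ$, then $h_k^q\gtrsim\delta_\circ$ and $I_n(\delta_k)\gtrsim1$. The left side of (7) is then at least a constant times $nh_\circ\delta_\circ^2\ge1$.

Proposition 1 now gives, for each $\mu\ge1$,

$$\mathrm E|T_\circ-m^{(p)}(x)|^\mu\le C_\mu h_\circ^{\mu(q-p)}. \tag{18}$$

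The final estimator is within $\rho_n$ of $T_\circ$, which proves (i). The constants are uniform over each class $\mathcal F(\gamma,\Lambda)$. This also proves (ii) when $\gamma=3/2$.

**Part (ii), for $\gamma<3/2$.** By (17) and Proposition 2(ii), $|\hat\gamma-\gamma|\lesssim1/\log n$. Put $h=h_n(\hat\gamma)$ and $\delta=\delta_n(\hat\gamma)$.

The functions $a$, $\alpha$ and $\beta$ are Lipschitz in $\gamma$, and $\delta\ge n^{-q}$. Hence $h\asymp h_n(\gamma)$, and (8) at $\hat\gamma$ implies

$$nh\,(h^q/\delta)^2\min(\delta^\alpha,n\delta^\beta)\gtrsim1,$$

with $\alpha$ and $\beta$ evaluated at the true $\gamma$.

For every stage, $\delta_k\ge\delta$. Since $h\le h_k$ and $h^q\le\delta$, we also have $h_k^q/\delta_k\gtrsim h^q/\delta$. Proposition 2(ii) therefore verifies (7). By Proposition 1,

$$\mathrm E\{T_1-m^{(p)}(x)\}^2\lesssim h_n(\gamma)^{2(q-p)} .$$

It remains to control the projection. Here $\hat s/\delta_\circ^3\asymp n^{(3-2\gamma)/8}$, so $h_\circ^{q-p}/\rho_n\lesssim n^{-c}$ for some $c>0$. Taking $\mu$ large in (18) gives

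$$\mathrm P\{|T_\circ-m^{(p)}(x)|>\rho_n\}\lesssim n^{-2q}.$$

Outside this event the interval contains the target, and projection cannot increase the error of $T_1$. On the event, the error is bounded by a constant. Since $a(\gamma)\le1$, part (ii) follows. □

## Appendix D. Proof of Theorem 2

Put $h=n^{-1/(1+\alpha q)}$.

**Upper bound.** Run the procedure with $\delta=h^q$. Replace $U_\nu(u)$ by the average over $i$ of $\zeta(e_i-u)$, with $\zeta$ computed from $F$ at scale $\delta_k$.

Appendix A applies with $\bar g=g$ and $\theta_k=0$. There is no quadrature error, and the variance is at most $V_1/N_1$. Thus $I_n$ in (7) can be replaced by $s^2/(\delta^2V_1)$. By Proposition 2(ii), the resulting condition follows from $nh^{1+\alpha q}=1$.

**Lower bound.** Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance. We use Le Cam's inequality: if two hypotheses have total variation distance at most $1/2$ and their targets differ by $v$, every estimator has MSE at least $v^2/16$ under one of them.

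Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Let $z$ be a point of $n^{-1}\mathbb Z$ nearest to $x$. Compare $m=0$ with

$$m_1(y)=c_1h^qB\{(y-z)/h\},\qquad B(t)=t^p\chi(t). \tag{19}$$

For small $c_1$, we have $m_1\in\mathcal M$, and $m_1^{(p)}(x)=c_1p!\,h^{q-p}$.

If $\gamma=0$, then $h=1/n$ and $m_1$ vanishes at every design point. The bound follows with, for example, random sign errors.

For $\gamma>0$, it suffices to find a distribution in the class whose density satisfies

$$H^2\{f,f(\cdot-t)\}\lesssim|t|^\alpha,\qquad |t|\le1. \tag{20}$$

Indeed, the squared Hellinger distance between the two experiments is then $O(nh(c_1h^q)^\alpha)=O(c_1^\alpha)$.

For $\gamma=3/2$, use the standard normal distribution. For $0<\gamma\le1$, use the centered gamma distribution with shape $\gamma$, which has $|\phi(t)|=(1+t^2)^{-\gamma/2}$. The mass within $2|t|$ of its endpoint is $O(|t|^\gamma)$. The rest of the Hellinger integral is bounded using the derivative of $\sqrt f$, and is also $O(|t|^\gamma)$.

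For the remaining case, let

$$f_0(y)\propto\{\sin(y/8)/y\}^4 .$$

This density has mean zero and finite variance. Its characteristic function $\phi_0$ is supported in $[-1/2,1/2]$, and $(f_0')^2/f_0\lesssim(1+|y|)^{-4}$. Write $\langle\cdot\rangle$ for the average over a period of length $2\pi$. Poisson summation gives $\int f_0G=\langle G\rangle$ for periodic $G$.

Let $u\ge0$ be periodic with $\langle u\rangle=1$ and Fourier coefficients $\hat u_l$. Then $f_0u$ is a density with characteristic function $\sum_l\hat u_l\phi_0(t+l)$. It has the same mean and variance as $f_0$. The translates of $\phi_0$ do not overlap, so

$$\min(T,1)^3+\sum_{1\le l\le T-1/2}l^2|\hat u_l|^2\ \lesssim\ D(T)\ \lesssim\ \min(T,1)^3+\sum_{1\le l\le T+1/2}l^2|\hat u_l|^2. \tag{21}$$

For $1<\gamma<3/2$, take

$$u(y)=1+c\sum_{j\ge1}4^{-j(\gamma-1/2)}\cos(4^jy),$$

with $c$ small enough that $1/2\le u\le3/2$. By (21), $f_0u$ satisfies (3). Its squared Hellinger distance from a translate by $t$ is at most a constant times

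$$t^2+\sum_{j\ge1}4^{-j(2\gamma-1)}\min(1,16^jt^2)\lesssim|t|^{2\gamma-1}.$$

This is (20). □

## Appendix E. Proof of Theorem 3

For $\gamma\le(q+1)/(2q)$ and $\gamma=3/2$, the result follows from the lower bounds in Appendix D. Assume from now on that $(q+1)/(2q)<\gamma<3/2$.

Put $h=h_n(\gamma)$ and $\delta=\delta_n(\gamma)$. Here $\beta=4\gamma-1$. By (8), and since $\delta=h^q$ when $\gamma\le3/4$,

$$n^2h^{2q+1}\delta^{4\gamma-3}=1,\qquad n^2h^{1+(4\gamma-1)q}\le1. \tag{22}$$

**Step 1: a prior on error distributions.** If $3/4<\gamma<1$, let $J$ be the largest integer with $4^J\le1/\delta$. Otherwise let $J=0$. With $\Phi_N$ denoting the Fejér kernel with Fourier coefficients $(1-|l|/N)_+$, put

$$u_0=1+c\sum_{j=1}^J4^{-j\gamma}(\Phi_{4^j}-1).$$

For small $c=c(\gamma)$, we have $u_0\ge1/2$. For $l\ge1$, its Fourier coefficients are $O(l^{-\gamma})$. They are of exact order $l^{-\gamma}$ for $l\le4^J/2$ and vanish for $l\ge4^J$.

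Let $\psi_{jl}$, $1\le l\le4^j$, be the real periodized Meyer wavelets at resolution $4^j$ (Meyer, 1992). They have mean zero and are orthonormal for $\langle\cdot\rangle$. Their frequencies have absolute values in $[4^j/3,4^{j+1}/3]$, and $\sup_y\sum_l|\psi_{jl}(y)|\lesssim2^j$.

For independent symmetric signs $\omega_{jl}$, define

$$u=u_0+c\sum_{j>J}4^{-j\gamma}\sum_l\omega_{jl}\psi_{jl}.$$

Since $\gamma>1/2$, we may choose $c$ so that the added series is at most $1/4$ in absolute value for all coefficients $\omega_{jl}\in[-1,1]$. Thus $u\ge u_0/2\ge1/4$.

The frequency sets of $u_0$ and of the different levels are disjoint. Level $j$ contributes an amount of order $4^{j(3-2\gamma)}$ to the sums in (21). Therefore $f_0u\in\mathcal F(\gamma,\Lambda_0)$ for all signs, with $\Lambda_0$ independent of $n$. When $\gamma=1$, we have $J=0$, so the density is bounded. Every $f_0u$ has mean zero and the variance of $f_0$.

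Let $P$ be the joint distribution of the errors obtained by drawing the signs and then sampling independently from $f_0u$.

**Step 2: two regression functions.** Use $m=0$ and the function $m_1$ of (19), with one change. Subtract from $B$ a multiple of $\chi(\cdot-2)$ or $\chi(\cdot+2)$, using a side on which the new bump lies in $[0,1]$. Choose the multiple so that

$$\sum_{i=1}^nm_1(x_i)=0 .$$

Since $h\to0$ and $nh\to\infty$, this is possible for large $n$ with a bounded multiple. The target is still $c_1p!\,h^{q-p}$, and $m_1\in\mathcal M$ for small $c_1$.

Write $v_i=m_1(x_i)$. The vector $v$ is supported on a set $\mathcal W$ of at most $7nh$ indices, and

$$\sum_iv_i^2\lesssim c_1^2nh^{2q+1}. \tag{23}$$

It remains to bound the total variation distance between $P$ and its translate by $v$.

Let $J'$ be the least integer with $4^{J'}\ge Ah^{-q}$, where $A\ge1$ is a constant chosen below. Then $J'\ge J$. Let $u_*$ be $u$ with the levels $j>J'$ removed. Define $\tilde P$ in the same way as $P$, except that the errors in $\mathcal W$ are drawn from $f_0u_*$.

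**Step 3: the information about one sign.** Under either $P$ or $\tilde P$, let $\bar\omega_{jl}$ be the conditional expectation of $\omega_{jl}$ given any collection of the errors and of the other signs. We claim that

$$\mathrm E\,\bar\omega_{jl}^2\lesssim\min(1,\,n4^{-2j\gamma}). \tag{24}$$

By Jensen's inequality, it suffices to condition on all the errors and all the other signs. Given the other signs, let $p_+$ and $p_-$ be the two possible joint densities of the errors. Then

$$\mathrm E(\bar\omega_{jl}^2\mid\text{other signs})=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-).$$

Since $u,u_*\ge1/4$, changing the sign changes each marginal density by squared Hellinger distance $O(4^{-2j\gamma})$. Subadditivity proves (24).

**Step 4: removing the fine levels.** Reveal the signs with $j\le J'$ and the errors outside $\mathcal W$. Their joint distribution is the same under $P$ and $\tilde P$. Then reveal the errors in $\mathcal W$ one at a time.

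Under $\tilde P$, the next error has conditional density $f_0u_*$. Under $P$, its conditional density is

$$f_0\Big(u_*+c\sum_{j>J'}4^{-j\gamma}\sum_l\bar\omega_{jl}\psi_{jl}\Big).$$

Apply the chain rule for the Kullback–Leibler divergence, and bound each term by the $\chi^2$ divergence. Orthonormality, (24) and (22) give

$$\mathrm{KL}(P\|\tilde P)\lesssim|\mathcal W|\,n\sum_{j>J'}4^{j(1-4\gamma)}\lesssim A^{1-4\gamma}n^2h^{1+(4\gamma-1)q}\le A^{1-4\gamma}.$$

Fix $A$ so large that, by Pinsker's inequality, the total variation distance between $P$ and $\tilde P$ is at most $1/8$. The same bound holds for their translates by $v$.

**Step 5: translating the reduced mixture.** Let $\tilde p$ be the density of $\tilde P$. For $i\in\mathcal W$, put $Z_i=\partial_i\log\tilde p(\varepsilon_1,\dots,\varepsilon_n)$.

The variables $Z_i$ are exchangeable. Write $V=\mathrm EZ_i^2$ and $V'=\mathrm EZ_iZ_j$ for $i\ne j$, so that $|V'|\le V$. Since $\sum_iv_i=0$,

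$$\mathrm E\Big(\sum_iv_iZ_i\Big)^2=(V-V')\sum_iv_i^2\le2V\sum_iv_i^2 .$$

The function $\sqrt{\tilde p}$ is smooth in the coordinates in $\mathcal W$, because $\sqrt{f_0}$ is smooth and $u_*$ is a positive trigonometric polynomial. Integrating its derivative along $v$ and using (23) gives

$$H^2\{\tilde p,\tilde p(\cdot-v)\}\le\frac V2\sum_iv_i^2\lesssim c_1^2nh^{2q+1}V. \tag{25}$$

Given the other errors, $\varepsilon_i$ has density $f_0\bar u$, where $\bar u$ is $u_*$ with the signs replaced by their conditional expectations. Thus $V$ is the expected Fisher information of $f_0\bar u$.

The periodization of $(f_0')^2/f_0$ is bounded, $\langle\bar u\rangle=1$, and $\bar u\ge u_0/2\ge1/4$. It follows that

$$V\lesssim1+\langle(u_0')^2/u_0\rangle+\mathrm E\langle(\bar u'-u_0')^2\rangle .$$

The Fejér kernel $\Phi_N$ is the squared modulus of a trigonometric polynomial of degree less than $N$ and unit norm. Hence $\langle(\Phi_N')^2/\Phi_N\rangle\le4N^2$. Since $u_0$ is a mixture of these kernels and a constant, convexity of Fisher information gives

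$$\langle(u_0')^2/u_0\rangle\lesssim4^{J(2-\gamma)}.$$

For the last term, use the disjoint frequency bands and (24). We obtain

$$V\lesssim4^{J(2-\gamma)}+\sum_{J<j\le J'}\min\big\{4^{j(3-2\gamma)},\ n4^{j(3-4\gamma)}\big\}. \tag{26}$$

For $\gamma\ne3/4$, this is $O(n\delta^{4\gamma-3})$, as the following three cases show.

- If $\gamma<3/4$, then $J=0$. Use the second entry of the minimum. The sum is bounded by a multiple of its last term, where $4^{J'}\asymp1/\delta$.
- If $3/4<\gamma<1$, the second entries decrease geometrically from $4^J\asymp1/\delta$. Also $4^{J(2-\gamma)}\asymp\delta^{\gamma-2}=n\delta^{4\gamma-3}$.
- If $1\le\gamma<3/2$, then $J=0$. The two entries cross at $4^j\asymp1/\delta$, and their minimum decreases geometrically on both sides.

By (22) and (25), the squared Hellinger distance is $O(c_1^2)$. Choose $c_1$ small enough that the corresponding total variation distance is at most $1/4$. With Step 4, the distance between $P$ and its translate is at most $1/2$. Le Cam's inequality, applied to these two mixtures, gives a minimax MSE of at least a constant times $h^{2(q-p)}$.

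If $\gamma=3/4$, then (26) gives $V\lesssim n\log n$. Taking $c_1$ to be a small multiple of $(\log n)^{-1/2}$ gives the stated bound. □

## References

Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

P. J. Bickel. On adaptive estimation. *Annals of Statistics*, 10:647–671, 1982.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23:11–29, 1995.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

W. Dai, T. Tong and M. G. Genton. Optimal estimation of derivatives in nonparametric regression. *Journal of Machine Learning Research*, 17:1–25, 2016.

K. De Brabanter, J. De Brabanter, B. De Moor and I. Gijbels. Derivative estimation with local polynomial fitting. *Journal of Machine Learning Research*, 14:281–301, 2013.

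C. G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308, 1968.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272, 1991.

S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In *Conference on Learning Theory*, 2023.

P. Hall and I. Van Keilegom. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15:614–633, 2009.

B. E. Honoré and J. L. Powell. Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics*, 64:241–278, 1994.

T. Hu, J. Fan, Q. Wu and D.-X. Zhou. Learning theory approach to minimum error entropy criterion. *Journal of Machine Learning Research*, 14:377–397, 2013.

M. Jirak, A. Meister and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics*, 42:1970–2002, 2014.

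B. Kai, R. Li and H. Zou. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *Journal of the Royal Statistical Society, Series B*, 72:49–69, 2010.

Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In *Conference on Learning Theory*, 2024.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

U. U. Müller and W. Wefelmeyer. Estimation in nonparametric regression with non-regular errors. *Communications in Statistics: Theory and Methods*, 39:1619–1629, 2010.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.

W. Wang and L. Lin. Derivative estimation based on difference sequence via locally weighted least squares regression. *Journal of Machine Learning Research*, 16:2617–2641, 2015.

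W. Wang, P. Yu, L. Lin and T. Tong. Robust estimation of derivatives using locally weighted least absolute deviation regression. *Journal of Machine Learning Research*, 20(60), 2019.

E. H. Young, R. D. Shah and R. J. Samworth. Outrigger local polynomial regression. arXiv:2603.11282, 2026.
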